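\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\mom}[2]{\left\|#1\right\|_{(#2)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\hfill$\square$\par\medskip}

\title{Neural Kernel Embeddings via the Schur Product Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Zandieh, Lee, Novak, Xiao and Karbasi showed that the Neural Tangent Kernel (NTK) of a homogeneous dual kernel has a subspace embedding whose dimension is nearly linear in the statistical dimension and which can be computed in near input-sparsity time. Their proof rests on the spectral guarantee for \textsc{PolySketch}, which in turn requires separate concentration arguments for Kronecker products of an identity matrix with each base sketch. We give a proof in which these products never have to be analyzed. After a rescaling, attaching a tensor factor to every data point multiplies the Gram matrix entrywise by a correlation matrix. This operation preserves the semidefinite order, fixes the regularizer, and cannot lower the statistical dimension. Hence the ordinary embedding property of the base sketches is enough, and we prove that property as well. The only concentration result we import is the matrix Khintchine inequality. The algorithm is unchanged, and the dependence of the sketch dimension on the degree of a polynomial kernel drops from quartic to quadratic.
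\end{abstract}

\section{Introduction}

The NTK describes the training of infinitely wide neural networks~\cite{jacot}, but its kernel matrix on $n$ points has $n^2$ entries. A subspace embedding replaces that matrix by the Gram matrix of $n$ short vectors. The main theorem of Han et al.~\cite[Theorem~4]{han} supplies such an embedding for every homogeneous dual kernel that is well approximated by a polynomial. Up to factors depending on the accuracy, the degree, the depth and $\log n$, its dimension is the statistical dimension $s_\lambda$ and its runtime is $s_\lambda n+\nnz(X)$.

Their proof replaces the NTK by a sum of polynomial kernels and applies to each of them the \textsc{PolySketch} theorem of Ahle et al.~\cite[Theorem~3]{ahle}. The difficulty lies in the latter. \textsc{PolySketch} is a tree of base sketches, and a base sketch $S$ acts on the whole tensor as $I\otimes S$. All diagonal blocks of this matrix share the same randomness. Ahle et al.\ therefore introduce a special spectral property, propagate it through the tree, and establish it separately for $I\otimes\textsc{TensorSRHT}$ and $I\otimes\textsc{OSNAP}$. This takes up their Section~5, about fourteen pages in the arXiv version.

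In this work, we prove the NTK theorem in full, including everything it needs about \textsc{PolySketch}. The point is that the vectors being sketched remain elementary tensors throughout the algorithm, so the analysis can be carried out on $n\times n$ Gram matrices. The contributions are the following.
\begin{itemize}
\item {\bf Linear algebra in place of tensor concentration}: Any ordinary embedding can be applied to one factor of $n$ elementary tensors with no loss in accuracy or dimension (Theorem~\ref{thm:factor}). The proof uses the Schur product theorem and does not look inside the sketch. Iterating it gives the guarantee for the tree (Theorem~\ref{thm:tree}).
\item {\bf One argument for the base sketches}: As only their ordinary embedding property is needed, a single classical symmetrization lemma covers \textsc{SRHT}, \textsc{TensorSRHT} and \textsc{OSNAP} (Theorem~\ref{thm:base}). No sketching theorem is assumed.
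\item {\bf The NTK theorem with explicit bounds}: We recover the theorem of Han et al.\ for their own algorithm (Theorem~\ref{thm:main}). For a degree-$\ell$ polynomial kernel our argument needs $\widetilde\bigo(\ell^2s_\lambda/\varepsilon^2)$ rows, where the bound they invoke is $\widetilde\bigo(\ell^4s_\lambda/\varepsilon^2)$.
\end{itemize}

\subsection{Related Work}
The combination of \cite{han} and \cite{ahle} is the simplest earlier proof of the theorem that we know. We keep its outer steps. The polynomial approximation and the splitting of the regularizer among degrees follow \cite{han}, and the idea of exposing the tree one node at a time comes from \cite{ahle}.

The closest earlier idea is due to Song, Woodruff, Yu and Zhang~\cite{song}. They use the fact that an embedding of the \emph{entire} column span of the data can be applied to each tensor factor. This requires a dimension of order $n$ and time quadratic in $n$. Theorem~\ref{thm:factor} is a regularized counterpart with $s_\lambda$ in place of $n$. Monotonicity of entrywise products in the semidefinite order was used for the two-layer ReLU NTK in \cite{hanrf,zandieh}. What we add is control of the statistical dimension, both on passing to a factor and after sketching it, which allows the step to be repeated. The matrix inequality behind this is a case of Choi's inequality~\cite{choi}, and we include its standard block-matrix proof (see \cite{bhatia}).

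The treatment of the base sketches uses known techniques. Lemma~\ref{lem:rudelson} is Rudelson's argument~\cite{rudelson}. Bounding row norms and then applying matrix concentration is the usual route for \textsc{SRHT}~\cite{troppsrht}. Beretta and Musco~\cite{beretta} recently took the same route for Khatri--Rao sketches, where the dimension bound is exponential in the number of factors. Sharper sparsity bounds for \textsc{OSNAP}~\cite{kane,nelson} are known~\cite{cohen,heidary}, but the NTK theorem does not need them. Finally, the data-dependent sampling method of Woodruff and Zandieh~\cite{woodruff} attains a smaller dimension, with a runtime that contains the term $s_\lambda^2n$.

\section{Preliminaries}

\paragraph{Notations.}
Throughout, $n\ge2$ is the number of data points. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\nnz$ for the number of nonzero entries. For a random matrix, $\mom{Z}{r}:=(\E\norm{Z}^r)^{1/r}$. The symbols $\otimes$, $\oplus$ and $\odot$ stand for tensor product, concatenation and entrywise product. For an $n\times n$ matrix $G\succeq0$ and $\mu>0$, the statistical dimension is
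\[
s_\mu(G):=\tr\big(G(G+\mu I)^{-1}\big)=n-\mu\tr\big((G+\mu I)^{-1}\big).
\]
It is the sum of $z/(z+\mu)$ over the eigenvalues $z$ of $G$, so it is monotone in $G$. We write $G'\approx_{\varepsilon,\mu}G$ when
\[
(1-\varepsilon)(G+\mu I)\preceq G'+\mu I\preceq(1+\varepsilon)(G+\mu I).
\]

\paragraph{Two classical facts.}
If $A$ and $B$ are the Gram matrices of $v_1,\dots,v_n$ and $w_1,\dots,w_n$, then $A\odot B$ is the Gram matrix of the vectors $v_i\otimes w_i$. This proves the \emph{Schur product theorem}: $A,B\succeq0$ implies $A\odot B\succeq0$.

Next, let $A_i$ be finitely many fixed $a\times a'$ matrices, let $\zeta_i$ be independent uniform signs, and put $\nu=\max\{\|\sum_iA_iA_i^\top\|,\|\sum_iA_i^\top A_i\|\}$. Then $\Pr[\|\sum_i\zeta_iA_i\|\ge z]\le(a+a')e^{-z^2/(2\nu)}$ for $z>0$~\cite[Theorem~1.5]{tropp}. Integrating this tail gives the \emph{matrix Khintchine inequality}
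\begin{equation}\label{eq:khintchine}
\Big\|\sum_i\zeta_iA_i\Big\|_{(r)}\le e\sqrt{r\nu}\qquad\text{for }r\ge\max\{2,\log(a+a')\}.
\end{equation}
When the $A_i$ are vectors, $\nu=\sum_i\norm{A_i}^2$.

\paragraph{NTK of a homogeneous dual kernel.}
We work in the setting of \cite[Section~4]{han}. A homogeneous dual kernel has the form $\norm x\norm y\,\kappa\big(\frac{\langle x,y\rangle}{\norm x\norm y}\big)$, where $\kappa$ is a positive definite dot-product kernel and both $\kappa$ and $\kappa'$ map $[-1,1]$ into itself. Its depth-$L$ NTK is the positive semidefinite kernel defined by
\begin{equation}\label{eq:ntk}
\Theta^{(L)}(x,y)=\norm x\norm y\,T_\kappa\Big(\frac{\langle x,y\rangle}{\norm x\norm y}\Big),
\qquad
T_f(t):=\sum_{h=0}^Lf^{\circ h}(t)\prod_{i=h}^{L-1}f'\big(f^{\circ i}(t)\big).
\end{equation}
Here $f^{\circ h}$ is the $h$-th iterate of $f$, with $f^{\circ0}(t)=t$. For $x=0$, read $x/\norm x$ as $0$.

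\medskip
The following standard property (compare \cite{cnw}) is all that we ask of a base sketch. It makes no reference to tensors.

\begin{defn}[Embedding]\label{def:emb}
Let $b\ge1$. A random matrix $S$ is an \emph{$(\eta,\delta,b)$-embedding} if, for every fixed matrix $U$ with at most $n$ columns, $\norm U\le1$ and $\norm U_F^2\le b$,
\[
\Pr\big[\|U^\top S^\top SU-U^\top U\|>\eta\big]\le\delta.
\]
\end{defn}

\section{Sketching Polynomial Kernels via Schur Products}

This section gives the guarantee for \textsc{PolySketch} in three steps: one node, the whole tree, and the base sketches. The constructions are recalled in Appendix~\ref{app:sketch}.

\subsection{Sketching One Tensor Factor}

The first theorem replaces the analysis of $I\otimes S$. Its second conclusion is what lets us apply it again at the next node.

\begin{theorem}[One Factor]\label{thm:factor}
Let $S$ be an $(\eta,\delta,b)$-embedding with $\eta<1$, and let $\mu>0$. For fixed vectors $v_1,\dots,v_n$ and $w_1,\dots,w_n$, let $G$ be the Gram matrix of the $v_i\otimes w_i$ and $G'$ that of the $(Sv_i)\otimes w_i$. If $s_\mu(G)\le b$, then with probability at least $1-(n+1)\delta$,
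\[
G'\approx_{\eta,\mu}G\qquad\text{and}\qquad s_\mu(G')\le\frac{1+\eta}{1-\eta}\,s_\mu(G).
\]
\end{theorem}

Appendix~\ref{app:factor} contains the proof. Once the $w_i$ are scaled to unit length, the $v_i$ alone have statistical dimension at most $s_\mu(G)$. So $S$ embeds them, and the resulting inequality can be multiplied entrywise by the Gram matrix of the $w_i$.

\subsection{Sketching Tensor Powers}

A degree-$\ell$ \textsc{PolySketch} $Q^\ell$ performs fewer than $4\ell$ such steps. Chaining them, as we do in Appendix~\ref{app:tree}, gives the following.

\begin{theorem}[Tensor Powers]\label{thm:tree}
Let $\ell\ge1$, $\varepsilon\in(0,1]$ and $\mu>0$. For $y_1,\dots,y_n\in\R^d$ and $\alpha_1,\dots,\alpha_n\in\R$, let $G$ be the Gram matrix of the $\alpha_iy_i^{\otimes\ell}$ and $G'$ that of the $\alpha_iQ^\ell y_i^{\otimes\ell}$. Suppose that every base sketch in $Q^\ell$ is an $(\frac{\varepsilon}{8\ell},\delta,b)$-embedding with $b\ge4s_\mu(G)$. Then $G'\approx_{\varepsilon,\mu}G$ with probability at least $1-4\ell(n+1)\delta$.
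\end{theorem}

\subsection{Base Sketches}

It remains to verify Definition~\ref{def:emb} for the matrices at the nodes. This is done in Appendix~\ref{app:base}.

\begin{theorem}[Base Sketches]\label{thm:base}
There is an absolute constant $C_0$ with the following property. Let $\eta\in(0,1)$, let $b,\tau$ be powers of two, and put $m=b\tau$. If $k\ge\max\{2,\log(2mn)\}$ and $\tau\ge C_0k^3/\eta^2$, then \textsc{SRHT} and \textsc{TensorSRHT} with $m$ rows, and \textsc{OSNAP} with $\tau$ blocks of $b$ rows, are $(\eta,e^{-k},b)$-embeddings.
\end{theorem}

\section{Embedding Neural Kernels}

Algorithm~\ref{alg:ntk} is the NTK embedding of \cite[Algorithm~1]{han}. If $\tilde\kappa$ has degree $q\ge1$ and nonnegative coefficients, then $T_{\tilde\kappa}$ has nonnegative coefficients too. Its $h$-th term has degree at most $q^h+\sum_{i=h}^{L-1}(q-1)q^i=q^L$.

\begin{algorithm}[ht]
\caption{NTK embedding of Han et al.~\cite{han}}\label{alg:ntk}
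\begin{algorithmic}[1]
\STATE {\bf input}: points $X=[x_1,\dots,x_n]$, depth $L$, dimension $m$, polynomial $\tilde\kappa$ of degree $q$
\STATE set $p\gets q^L$ and expand $T_{\tilde\kappa}(t)=\sum_{\ell=0}^pc_\ell t^\ell$
\STATE draw a \textsc{PolySketch} $Q^\ell$ with $m$ rows for each degree $\ell=0,\dots,p$
\STATE {\bf return} the matrix $\Psi$ whose $i$-th column is $\norm{x_i}\bigoplus_{\ell=0}^p\sqrt{c_\ell}\,Q^\ell(x_i/\norm{x_i})^{\otimes\ell}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Homogeneous NTK Embedding; {\cite[Theorem~4]{han}}]\label{thm:main}
Let $\kappa$ define a homogeneous dual kernel, and let $\tilde\kappa$ be a polynomial of degree $q$ with nonnegative coefficients. Assume that
\begin{enumerate}
\item[\bf(1)] $|\tilde\kappa-\kappa|$ and $|\tilde\kappa'-\kappa'|$ are at most $1/\poly(n)$ on $[-1,1]$;
\item[\bf(2)] $|\tilde\kappa(t+\gamma)-\tilde\kappa(t)|$ and $|\tilde\kappa'(t+\gamma)-\tilde\kappa'(t)|$ are at most $1/\poly(n)$ whenever $|t|\le1+1/\poly(n)$ and $|\gamma|\le1/\poly(n)$.
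\end{enumerate}
Let $L\ge1$, let $\varepsilon\le1$ and $\lambda$ be at least $1/\poly(n)$, and let $X\in\R^{d\times n}$ have $\norm X_F\le\poly(n)$. Write $K$ for the depth-$L$ NTK matrix of $X$ and $p=q^L$. Then for some
\[
m=\bigo\big(p^3\log^3(np)\cdot\varepsilon^{-2}s_\lambda(K)\big),
\]
the output $\Psi\in\R^{(p+1)m\times n}$ of Algorithm~\ref{alg:ntk} obeys
\[
(1-\varepsilon)(K+\lambda I)\preceq\Psi^\top\Psi+\lambda I\preceq(1+\varepsilon)(K+\lambda I)
\]
with probability at least $1-1/\poly(n)$. It is computed in time
\[
\bigo\big(p^5\log^4(np)\cdot\varepsilon^{-2}\,(s_\lambda(K)\,n+\nnz(X))\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. We read the hypotheses as they are used in \cite{han}. The error in (1) is an inverse polynomial that is small enough for the other parameters. In (2), any prescribed inverse-polynomial error is met once the bound on $\gamma$ is a small enough inverse polynomial. The two hypotheses serve only to ensure that
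\begin{equation}\label{eq:delta}
\Delta:=\max_{|t|\le1}|T_{\tilde\kappa}(t)-T_\kappa(t)|\le\frac{\varepsilon\lambda}{8n\norm X_F^2},
\end{equation}
and we prove the conclusion for all $q$ and $L$ from \eqref{eq:delta} alone. The accuracy in (1) has to depend on $L$, because $\kappa(t)=t$ and $\tilde\kappa(t)=(1+\xi)t$ give $T_{\tilde\kappa}=(1+\xi)^LT_\kappa$. The second part of the next lemma quantifies this dependence.

\begin{lemma}\label{lem:poly}
Hypotheses {\rm(1)} and {\rm(2)} imply \eqref{eq:delta}. Moreover, if both errors in {\rm(1)} are at most $\xi\le1/(4qL^2)$, then $\Delta=\bigo(qL^3\xi)$, even without {\rm(2)}.
\end{lemma}

Thus $q$ and $L$ may grow polynomially with $n$. For example, the normalized Gaussian kernel has $\kappa(t)=e^{t-1}$, and its Taylor polynomial of degree $q$ has $\xi\le1/q!$. So $q=\bigo(\log n)$ suffices, and at constant depth the embedding has $\varepsilon^{-2}s_\lambda(K)\poly(\log n)$ rows.

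\section{Discussion}

The proof separates the tensor structure, which is handled by linear algebra, from the randomness, which enters only through Definition~\ref{def:emb}. Any better base sketch can therefore be substituted with no further analysis. The same proof covers the Neural Network Gaussian Process kernel on replacing $T_f$ by $f^{\circ L}$. The argument does rely on the columns being elementary tensors. Ahle et al.\ also embed arbitrary matrices with $d^\ell$ rows; the NTK theorem does not use that statement, and we do not reprove it.

\appendix

\section{Sketching Preliminaries}\label{app:sketch}

\paragraph{Base sketches.}
Each sketch has $m=b\tau$ rows, where $b$ and $\tau$ are powers of two. Below, $D,D'$ are diagonal matrices of uniform signs, and $g_j,g_j'$ are uniformly chosen columns of a $\pm1$ Walsh--Hadamard matrix, so that $\E g_jg_j^\top=I$. All choices are independent, and inputs are padded with zeros if necessary.
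\begin{itemize}
\item \textsc{SRHT} has rows $m^{-1/2}(Dg_j)^\top$ for $j=1,\dots,m$.
\item \textsc{TensorSRHT} acts on $\R^m\otimes\R^m$ and has rows $m^{-1/2}(Dg_j\otimes D'g_j')^\top$. Two fast Hadamard transforms apply it to $u\otimes v$ in time $\bigo(m\log m)$.
\item \textsc{OSNAP}, in its block form, stacks $\tau^{-1/2}C_1,\dots,\tau^{-1/2}C_\tau$. The $C_j$ are independent copies of the matrix $C$ whose $i$-th column is $\zeta_ie_{\pi(i)}\in\R^b$, with independent uniform signs $\zeta_i$ and indices $\pi(i)$. Drawing each column when it is first needed, we apply it to $x$ in time $\bigo(m+\tau\nnz(x))$.
\end{itemize}

\paragraph{PolySketch~\cite{ahle}.}
For $\ell\ge1$, take a complete binary tree with $2^{\lceil\log_2\ell\rceil}$ leaves. It has fewer than $4\ell$ nodes, and each carries an independent base sketch. To compute $Q^\ell y^{\otimes\ell}$, feed $y$ to the first $\ell$ leaves and $e_1$ to the others. A leaf applies \textsc{OSNAP} to its input. An internal node applies \textsc{TensorSRHT} to the tensor product of the outputs of its children. The result is the output of the root, and the time is $\bigo(\ell(m\log m+\tau\nnz(y)))$. In degree zero, $Q^0$ sends $1$ to $e_1$ and makes no error.

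The pseudocode in \cite{han} lists \textsc{SRHT} instances at all nodes, whereas the input-sparsity runtime quoted there from \cite{ahle} refers to the sketches just described. We prove the spectral guarantee for both versions and the runtime for the latter.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:factor}}\label{app:factor}

\begin{proofof}{Theorem~\ref{thm:factor}}
Replace $(v_i,w_i)$ by $(\norm{w_i}v_i,\,w_i/\norm{w_i})$, or by $(0,e_1)$ if $w_i=0$. This changes neither $G$ nor $G'$, and the Gram matrix $B$ of the $w_i$ now has unit diagonal. Put $V=[v_1,\dots,v_n]$, $A=V^\top V$, $A'=V^\top S^\top SV$ and $M=A+\mu I$. Then
\[
G=A\odot B,\qquad G'=A'\odot B,\qquad G+\mu I=M\odot B.
\]
By the Schur product theorem,
\[
\begin{bmatrix}G+\mu I&I\\I&M^{-1}\odot B\end{bmatrix}
=\begin{bmatrix}M&I\\I&M^{-1}\end{bmatrix}\odot\begin{bmatrix}B&B\\B&B\end{bmatrix}\succeq0.
\]
Taking the Schur complement shows that $P:=(G+\mu I)^{-1}\preceq M^{-1}\odot B$. Hence $\tr P\le\tr M^{-1}$, that is, $s_\mu(A)\le s_\mu(G)\le b$.

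The matrix $U=VM^{-1/2}$ therefore has $\norm U\le1$ and $\norm U_F^2=s_\mu(A)\le b$. By Definition~\ref{def:emb}, except with probability $\delta$,
\[
-\eta M\preceq A'-A\preceq\eta M.
\]
Multiplying entrywise by $B$ preserves these inequalities and gives $G'\approx_{\eta,\mu}G$.

For the second claim, write $B\odot P=FF^\top$ with $F\in\R^{n\times n}$. Since $\tr((A\odot B)P)=\tr(A(B\odot P))$, we have $s_\mu(G)=\tr(GP)=\norm{VF}_F^2$, and likewise $\tr(G'P)=\norm{SVF}_F^2$. Apply Definition~\ref{def:emb} to each nonzero column of $VF$, scaled to unit length. Except with probability $n\delta$, we get $\norm{SVF}_F^2\le(1+\eta)\norm{VF}_F^2$. The first claim gives $(G'+\mu I)^{-1}\preceq P/(1-\eta)$, so
\[
s_\mu(G')\le\frac{\tr(G'P)}{1-\eta}\le\frac{1+\eta}{1-\eta}\,s_\mu(G).
\]
\end{proofof}

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

\begin{proofof}{Theorem~\ref{thm:tree}}
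Process the $N<4\ell$ nodes one at a time, children before parents. For each point $i$ keep a list of vectors, which starts as the scalar $\alpha_i$ together with the inputs of the leaves. Processing a node removes its one or two inputs from the list and inserts its output. Let $G_j$ be the Gram matrix of the tensor products of the $n$ lists after $j$ steps. Then $G_0=G$, because $\norm{e_1}=1$, and $G_N=G'$.

The order of the factors does not affect $G_j$. Each step thus replaces vectors $v_i\otimes w_i$ by $(Sv_i)\otimes w_i$, where $S$ is independent of all earlier steps. With $\eta=\varepsilon/(8\ell)$ we have $(1+\eta)^N\le1+\varepsilon\le2$ and $(1-\eta)^N\ge1-\varepsilon/2\ge1/2$. If both conclusions of Theorem~\ref{thm:factor} hold in the first $j$ steps, then
\[
s_\mu(G_j)\le\Big(\frac{1+\eta}{1-\eta}\Big)^js_\mu(G)\le4s_\mu(G)\le b.
\]
Conditionally on those steps, the theorem therefore applies to step $j+1$. So all steps succeed except with probability $N(n+1)\delta$, and chaining the relations $G_{j+1}\approx_{\eta,\mu}G_j$ gives $G'\approx_{\varepsilon,\mu}G$.
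\end{proofof}

\subsection{Proof of Theorem~\ref{thm:base}}\label{app:base}

We first record Rudelson's argument~\cite{rudelson} in the form we need.

\begin{lemma}\label{lem:rudelson}
Let $Z_1,\dots,Z_N$ be bounded random matrices with $a$ columns, and put $W=\sum_jZ_j^\top Z_j$. Suppose that, conditionally on some random variable, the $Z_j$ are independent and the mean of $W$ is a fixed matrix $\overline W$ with $\|\overline W\|\le1$. For $k\ge\max\{2,\log(2a)\}$, let $\rho=\sqrt k\,\mom{\max_j\norm{Z_j}}{2k}$. Then $\|W-\overline W\|_{(k)}=\bigo(\rho+\rho^2)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:rudelson}}
Let $E=\|W-\overline W\|_{(k)}$. Subtracting a conditionally independent copy of $W$ and inserting signs gives the usual symmetrization bound $E\le2\|\sum_j\zeta_jZ_j^\top Z_j\|_{(k)}$. Since $\sum_j(Z_j^\top Z_j)^2\preceq\max_j\norm{Z_j}^2\,W$, inequality \eqref{eq:khintchine} and Cauchy--Schwarz yield
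\[
E\le2e\sqrt k\,\Big\|\max_j\norm{Z_j}\cdot\norm W^{1/2}\Big\|_{(k)}\le2e\rho\,\mom Wk^{1/2}\le2e\rho\sqrt{1+E}.
\]
Solving for $E$ gives $E\le2e\rho+(2e\rho)^2$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:base}}
Fix $U$ as in Definition~\ref{def:emb}, with rows $u_i^\top$. We will split $SU$ into at most $m$ blocks of rows $Z_j$ that satisfy the hypotheses of Lemma~\ref{lem:rudelson} with $\overline W=U^\top U$, and also
\begin{equation}\label{eq:block}
\mom{Z_j}{2k}=\bigo(k/\sqrt\tau).
\end{equation}
This suffices. Taking the maximum over $j$ costs a factor $m^{1/(2k)}\le e$, so $\rho=\bigo(\sqrt{k^3/\tau})$. For large $C_0$ the lemma gives $\|U^\top S^\top SU-U^\top U\|_{(k)}\le\eta/e$, and Markov's inequality finishes the proof. In each use of \eqref{eq:khintchine} below, $a+a'\le2mn\le e^k$.

\emph{Hadamard sketches.} Let the $Z_j$ be the rows of $SU$. Given $D$ and $D'$, they are independent and $\E Z_j^\top Z_j=U^\top U/m$. Unconditionally, $\sqrt m\,Z_j^\top$ is distributed as $U^\top\zeta$ for \textsc{SRHT} and as $U^\top(\zeta\otimes\zeta')$ for \textsc{TensorSRHT}, where $\zeta,\zeta'$ are independent vectors of uniform signs. In the first case, \eqref{eq:khintchine} gives $\|U^\top\zeta\|_{(2k)}\le e\sqrt{2k}\norm U_F$. In the second, index the rows of $U$ by pairs and apply \eqref{eq:khintchine} to $\zeta$ and then to $\zeta'$:
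\[
\Big\|\sum_{i,i'}\zeta_i\zeta'_{i'}u_{ii'}\Big\|_{(2k)}
\le e\sqrt{2k}\,\Big\|\sum_{i'}\zeta'_{i'}\bigoplus_iu_{ii'}\Big\|_{(2k)}
\le2e^2k\norm U_F.
\]
As $\norm U_F^2/m\le1/\tau$, both cases give \eqref{eq:block}.

\emph{Sparse sketch.} Let $Z_j=\tau^{-1/2}C_jU$. These blocks are independent, and $\E C^\top C=I$. Given $\pi$, the two variance matrices of $CU=\sum_i\zeta_ie_{\pi(i)}u_i^\top$ are $U^\top U$ and
\[
\Lambda=\sum_i\norm{u_i}^2e_{\pi(i)}e_{\pi(i)}^\top.
\]
Here $\E\Lambda=(\norm U_F^2/b)I\preceq I$ and $\norm{u_i}\le1$. Lemma~\ref{lem:rudelson}, applied to the independent rows $\norm{u_i}e_{\pi(i)}^\top$, gives $\mom\Lambda k=\bigo(k)$. By \eqref{eq:khintchine},
\[
\mom{CU}{2k}\le e\sqrt{2k}\,\big(1+\mom\Lambda k\big)^{1/2}=\bigo(k),
\]
which is \eqref{eq:block}.
\end{proofof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the polynomial approximation. The first part is the induction of \cite{han}.

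\begin{proofof}{Lemma~\ref{lem:poly}}
Fix $t\in[-1,1]$, and put $z_h=\kappa^{\circ h}(t)\in[-1,1]$ and $\tilde z_h=\tilde\kappa^{\circ h}(t)$. If $\xi$ bounds the errors in (1), then for $0\le h<L$,
\begin{equation}\label{eq:rec}
|\tilde z_{h+1}-z_{h+1}|\le|\tilde\kappa(\tilde z_h)-\tilde\kappa(z_h)|+\xi,
\qquad
|\tilde\kappa'(\tilde z_h)-\kappa'(z_h)|\le|\tilde\kappa'(\tilde z_h)-\tilde\kappa'(z_h)|+\xi.
\end{equation}
Each term of $T_\kappa(t)$ is a product of at most $L+1$ numbers in $[-1,1]$. So if all left sides in \eqref{eq:rec} are at most $\beta\le1/L$, uniformly in $t$, then
\[
\Delta\le(L+1)\big((1+\beta)^{L+1}-1\big)=\bigo(L^2\beta).
\]
Since $\tilde z_0=z_0$, using (2) in \eqref{eq:rec} $L$ times brings $\beta$ below any prescribed inverse polynomial, provided $\xi$ is a small enough one. This gives \eqref{eq:delta}.

Now suppose only that $\xi\le1/(4qL^2)$. The coefficients of $\tilde\kappa$ are nonnegative and $\tilde\kappa'(1)\le1+\xi$. Hence for $|z|\le1+2L\xi$,
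\[
|\tilde\kappa'(z)|\le(1+\xi)(1+2L\xi)^{q-1}\le e^{1/(2L)},\qquad|\tilde\kappa''(z)|\le(q-1)\,\tilde\kappa'(1+2L\xi)\le2(q-1).
\]
Induction in \eqref{eq:rec} gives $|\tilde z_h-z_h|\le h\xi e^{h/(2L)}\le2L\xi$ for $h\le L$, which also keeps $\tilde z_h$ in this interval. We may therefore take $\beta=4qL\xi\le1/L$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Write $s=s_\lambda(K)$. We first prove the bounds with $\bar s=\max\{1,s\}$ in place of $s$, using only $\Delta\norm X_F^2\le\varepsilon\lambda/(4n)$, which follows from Lemma~\ref{lem:poly}.

Let $G^{(\ell)}$ be the Gram matrix of the vectors $\sqrt{c_\ell}\norm{x_i}(x_i/\norm{x_i})^{\otimes\ell}$, and put $\widetilde K=\sum_{\ell=0}^pG^{(\ell)}$. By \eqref{eq:ntk}, $|\widetilde K_{ij}-K_{ij}|\le\Delta\norm{x_i}\norm{x_j}$, so $\|\widetilde K-K\|\le\varepsilon\lambda/(4n)$. In particular $\widetilde K\approx_{\varepsilon/4,\lambda}K$. Each eigenvalue moves by at most $\lambda/n$, so also $s_\lambda(\widetilde K)\le s+1$. With $\mu=\lambda/(p+1)$, it follows that
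\[
s_\mu(G^{(\ell)})\le s_\mu(\widetilde K)\le(p+1)s_\lambda(\widetilde K)\le2(p+1)\bar s.
\]

Set $\eta=\varepsilon/(16p)$ and $k=C_1\log(np)$. Let $b$ and $\tau$ be the least powers of two with $b\ge8(p+1)\bar s$ and $\tau\ge C_0k^3/\eta^2$, and put $m=b\tau=\bigo(p^3k^3\bar s/\varepsilon^2)$. Since $\bar s\le n$ and $1/\varepsilon\le\poly(n)$, a large enough constant $C_1$ ensures $k\ge\max\{2,\log(2mn)\}$. By Theorem~\ref{thm:base}, every base sketch is an $(\eta,e^{-k},b)$-embedding.

Apply Theorem~\ref{thm:tree} with accuracy $\varepsilon/2$ to each degree $1\le\ell\le p$; degree zero is exact. The total failure probability is at most $4p^2(n+1)e^{-k}$, which is below any prescribed $1/\poly(n)$ for large $C_1$. Adding the $p+1$ resulting inequalities gives $\Psi^\top\Psi\approx_{\varepsilon/2,\lambda}\widetilde K$, and hence $\Psi^\top\Psi\approx_{\varepsilon,\lambda}K$.

By Appendix~\ref{app:sketch}, applying all the sketches to all the points takes time
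\[
\bigo\big(p^2(nm\log m+\tau\nnz(X))\big)=\bigo\big(p^5k^4\varepsilon^{-2}(\bar sn+\nnz(X))\big).
\]
The coefficients $c_\ell$ are computed once, with $\bigo(p^2)$ operations by Horner's rule (for $q=1$ they have a closed form). This proves the theorem when $s\ge1/2$.

Smaller values of $s$ are a matter of scaling. If $s\le\varepsilon$, then $K\preceq\varepsilon(K+\lambda I)$ and the empty embedding $m=0$ works. If $\varepsilon<s<1/2$, all eigenvalues of $K$ are below $\lambda$, so $\tr K\le\lambda':=2s\lambda$ and $s_{\lambda'}(K)\le1$. Run the argument above with $\lambda'$ and $\varepsilon'=\varepsilon/(4s)$. This is allowed by \eqref{eq:delta}, as $\varepsilon'\lambda'=\varepsilon\lambda/2$. We obtain $\|\Psi^\top\Psi-K\|\le2\varepsilon'\lambda'=\varepsilon\lambda$, and the stated dimension and runtime follow from $(\varepsilon')^{-2}\le8s/\varepsilon^2$.
\end{proofof}

\end{document}
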